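\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Redundancy Management Near the Latency Floor\\ of Edge Computing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge system with $N$ workers can shorten a job by replicating it, but never below the minimum service time $\Delta>0$. At a fixed Poisson arrival rate $\lambda$, the best average system time is known to approach this floor as $N$ grows. We determine how fast. We assume that the cloud is slower than $\Delta$, that replicas start on arrival and run until the first one ends, and that $m$ independent replicas take mean time $\Delta+(\theta+o(1))/m$, as for shifted exponential and Pareto service. With equal replication groups, the optimal excess over $\Delta$ is asymptotic to $\theta\log N/(N\log\log N)$. With fixed unequal groups it is asymptotic to $\theta C_{\rm fix}(a)/N$, where $a=\lambda\Delta$ and $C_{\rm fix}$ is explicit. Over all adaptive policies it is asymptotic to $\theta C(a)/N$. As $a\to\infty$, the difference $C_{\rm fix}(a)-a$ has order $\sqrt a$, whereas $C(a)=a+(3\pi/2)^{2/3}a^{1/3}+o(a^{1/3})$. The constant arises from a gas of non-colliding Brownian motions.
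\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{dge} systems serve applications that cannot wait for the cloud. When workers straggle, the controller can run a job on several of them and keep the first result. Each added replica helps less than the previous one, and it occupies a worker that the next job may need. The controller has to decide before it knows when that job will come.

Peng and Soljanin \cite{PS} study this decision in a blocking system whose $N$ workers form $c$ groups of equal size $m$. For a fixed arrival rate, they prove that the average system time tends to the smallest possible service time when both $m$ and $c$ grow with $N$ \cite[Theorem 3 and Lemma 3]{PS}. All such designs have the same limit, so the limit does not tell us which one to build. We therefore ask: \emph{how close to the floor can $N$ workers bring the average system time, and how much is lost by using equal groups, or by using groups at all?}

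Replication has been studied extensively in other regimes. Joshi, Soljanin and Wornell \cite{JSW} relate the best amount of redundancy to the shape of the service time tail. Zubeldia \cite{Zub} finds asymptotically optimal replication policies when the arrival rate is proportional to the number of servers, and Ghanbarian et al.\ \cite{GMMG} treat parallelizable jobs in a loss system under that scaling. Closest to our fixed groups are \cite{HSY,HR}, which divide a given capacity among exponential servers. Their service times have no floor. Cube-root losses are known in dynamic pricing of queues \cite{KR} and of reusable resources \cite{BMZ}, where they come from a similar balance between idle capacity and control effort. In our problem the state includes the release time and size of every allocation in progress, and the main difficulty is to find the sharp constant over all policies that use this state.

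Our proof borrows three classical ideas. Shepp \cite{Shepp} turned a sliding-window constraint on a Brownian path into a non-collision constraint by cutting the path into pieces. The logarithmic transformation \cite{Fleming,BD} turns quadratic control costs into exponential moments. The free energy of non-colliding paths is that of free fermions \cite{Fisher}. To our knowledge, these ideas have not been connected with replication before.

We make three contributions.
\begin{enumerate}
\item We show that the optimal excess time of adaptive replication has order $1/N$, and we identify its coefficient as the value of a sliding-window allocation problem.
\item We find the asymptotically best fixed groups. Equal groups lose a factor of order $\log N/\log\log N$. Group sizes proportional to the square roots of successive differences of Erlang's formula remove this factor.
\item We determine the adaptive coefficient to second order as the load grows, with matching upper and lower bounds. This is our main result, Theorem~\ref{th:main}.
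\end{enumerate}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:N} treats the limit of many workers. Section~\ref{sec:a} proves the cube-root law. Section~\ref{sec:end} concludes.

\section{System Model}\label{sec:model}
\subsection{System Architecture}
A controller manages $N$ workers, which are initially idle. When job $i$ arrives, at time $t_i$, the controller either starts it on $m_i\ge1$ idle workers or sends it to the cloud, in which case $m_i=0$. All $m_i$ workers are released when the first replica finishes. There is no queue, and an allocation cannot be changed. Decisions may use the whole observed history and independent randomization. They cannot use future arrivals or the service times of the arriving job.

We compare three classes of policies.
\begin{itemize}
\item \emph{Equal groups}, as in \cite{PS}. There are $c$ groups of $\lfloor N/c\rfloor$ workers, and a job takes an idle group if there is one.
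\item \emph{Fixed groups.} Disjoint groups of arbitrary sizes are chosen in advance. Each job goes to one idle group or to the cloud, by any rule.
\item \emph{Adaptive replication.} Every policy described above is allowed.
\end{itemize}

\subsection{Job Arrival and Service Time}
Arrivals are Poisson with rate $\lambda$. Replica times are independent copies of a random variable $X$ with finite mean, and $T_{\rm job}(m)$ is the minimum of $m$ copies. Throughout the paper we assume that, for some $\Delta,\theta\in(0,\infty)$,
\begin{equation}\label{eq:ass}
e_m:=\E[T_{\rm job}(m)]-\Delta\sim\frac{\theta}{m}\qquad(m\to\infty).
\end{equation}
Then $\Delta$ is the essential infimum of $X$. The shifted exponential law with shift $\Delta$ and rate $\mu$ has $\theta=1/\mu$. The Pareto law with scale $\beta$ and tail index $\alpha>1$ has $\Delta=\beta$ and $\theta=\beta/\alpha$. We also assume that the mean cloud time is finite and that $e_0:=\E[T_{\rm cl}]-\Delta>0$.

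\subsection{Performance Metric}
The \emph{excess time} of a policy is its average system time minus the floor:
\[
\E[T_{\rm sys}]-\Delta=\limsup_{T\to\infty}\frac1{\lambda T}\,\E\sum_{t_i\le T}e_{m_i}.
\]
Its infima over the three classes are $D_{\rm eq}(N)$, $D_{\rm fix}(N)$ and $D_{\rm ad}(N)$.

\section{Problem Statement and Formulas}\label{sec:problem}
\subsection{Problem Statement}
We seek the leading term of each infimum as $N\to\infty$ with all other parameters fixed. We then study its coefficient as the load $a=\lambda\Delta$ grows. The two limits are always taken in this order. Table~\ref{tab} collects the answers.

\begin{table}[hbt]
\centering
\caption{Optimal Excess Time}\label{tab}
\begin{tabular}{lll}
\toprule
Policies & Excess time as $N\to\infty$ & Coefficient as $a\to\infty$\\
\midrule
Equal groups & $\theta\log N/(N\log\log N)$ & \\
Fixed groups & $\theta C_{\rm fix}(a)/N$ & $a+(\gamma+o(1))\,a^{1/2}$\\
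Adaptive replication & $\theta C(a)/N$ & $a+((3\pi/2)^{2/3}+o(1))\,a^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

In the proofs we take $\Delta$ as the unit of time, so the arrival rate is $a$. By \eqref{eq:ass}, for every $\theta'\in(0,\theta)$ there is $d>0$ such that
\begin{equation}\label{eq:low}
e_m\ge\min\{\theta'/m,\ d\}\qquad\text{for all }m\ge0.
\end{equation}
We write Erlang's formula and its differences as
\[
P_j=\frac{a^j/j!}{\sum_{k=0}^j a^k/k!},\qquad p_j=P_{j-1}-P_j .
\]

\subsection{The Window Problem}
A heavily replicated job holds its workers for almost exactly one time unit. This suggests the following problem. A \emph{window rule} gives job $i$ a share $x_i>0$, which is a function of $t_1,\dots,t_i$ and of a random seed independent of the arrivals. With $S(t)=\sum_{t_i\le t}x_i$, the rule must keep the \emph{unused budget} nonnegative:
\begin{equation}\label{eq:Y}
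Y(t):=a-S(t)+S(t-1)\ge0\qquad\text{for all }t.
\end{equation}
A share $x$ stands for $Nx/a$ workers. The cost of a rule is $\limsup_T T^{-1}\E\sum_{t_i\le T}1/x_i$, and $C(a)$ is the infimum of the costs.

Let $J_i$ be the number of arrivals in $(t_i-1,t_i]$. The $k$th job of any window $(t-1,t]$ has $J_i\ge k$, so
\begin{equation}\label{eq:J}
\sum_{t-1<t_i\le t}\frac1{J_i(J_i+1)}\le1 .
\end{equation}
In particular, $C(a)<\infty$. Put $q(x)=(x-1)^2/x$, so that $1/x=2-x+q(x)$. Since $\int_0^TY\,dt=aT-S(T)+O(a)$, every window rule satisfies
\begin{equation}\label{eq:id}
\E\sum_{t_i\le T}\frac1{x_i}=aT+\E\int_0^TY(t)\,dt+\E\sum_{t_i\le T}q(x_i)+O(a).
\end{equation}
Thus the cost above $a$ has two sources: unused budget and unequal shares.

\section{Average System Time for Many Workers}\label{sec:N}
\subsection{Adaptive Replication}
We first show that the window problem gives the exact coefficient of $1/N$.

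\begin{theorem}\label{th:ad}
For every fixed $a>0$, $\lim_{N\to\infty}ND_{\rm ad}(N)=\theta C(a)$.
\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1)$. Under any policy, the jobs admitted in $(t-1,t]$ are all present at time $t$. Hence, by \eqref{eq:J},
\[
x_i=\frac{(1-\varepsilon)am_i}{N}+\frac{\varepsilon a}{J_i(J_i+1)}
\]
is a window rule whose seed includes the replica times. Let $M=Nd/((1-\varepsilon)\theta')$. By \eqref{eq:low},
\[
\frac a{x_i}\le\min\Big\{\frac N{(1-\varepsilon)m_i},\frac{J_i(J_i+1)}\varepsilon\Big\}
\le\frac{Ne_{m_i}}{(1-\varepsilon)\theta'}+\Big(\frac{J_i(J_i+1)}\varepsilon-M\Big)^+ .
\]
The average of the last term over jobs does not depend on the policy, and it vanishes as $N\to\infty$. Therefore $\liminf_N ND_{\rm ad}(N)\ge(1-\varepsilon)\theta'C(a)$.

Conversely, take a window rule of finite cost $C'$. Set aside $R=\lceil\log N\rceil$ reserve groups of $\lfloor\varepsilon N/R\rfloor$ workers each. Job $i$ requests $\lfloor(1-\varepsilon)Nx_i/a\rfloor$ of the other workers. Call a job \emph{overdue} if it is still present at age at least $1$. We grant a request if it is at least $\sqrt N$ and no job is overdue. By \eqref{eq:Y}, enough workers are then idle. Any other job takes an idle reserve group, or goes to the cloud if there is none.

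For large $N$, every admitted job has at least $\sqrt N$ replicas. The mean number of overdue jobs at any time is thus at most $ae_{\lceil\sqrt N\rceil}=O(N^{-1/2})$, and Poisson arrivals see the same bound. By Markov's inequality for $1/x_i$, the fraction of requests below $\sqrt N$ is also $O(N^{-1/2})$. Hence the reserve groups contribute $O(N^{-3/2}\log N)$ to the excess time.

Each job leaves no later than its first-listed replica would finish. So the number of jobs present is dominated by a Poisson variable of mean $a\E X$, and the fraction sent to the cloud is at most $(a\E X)^R/R!=o(1/N)$. By \eqref{eq:ass}, the granted requests contribute at most $(1+o(1))\theta C'/((1-\varepsilon)N)$. Let $\varepsilon\downarrow0$, $\theta'\uparrow\theta$ and $C'\downarrow C(a)$.
\end{proof}

The cloud time does not appear in the limit, because a small reserve makes blocking negligible.

\subsection{Fixed Groups}
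For fixed groups the coefficient has a closed form. Let $H=\phi/\Phi$, where $\phi$ and $\Phi$ are the standard normal density and distribution function.

\begin{theorem}\label{th:fix}
For every fixed $a>0$,
\[
\lim_{N\to\infty}ND_{\rm fix}(N)=\theta C_{\rm fix}(a),\qquad C_{\rm fix}(a)=\Big(\sum_{j\ge1}\sqrt{p_j}\Big)^2 .
\]
As $a\to\infty$, $C_{\rm fix}(a)=a+\gamma\sqrt a+o(\sqrt a)$, where
\[
\gamma=2\int_{-\infty}^{\infty}\Big(\sqrt{-H'(z)}+H'(z)\Big)dz\in(0,\infty).
\]
\end{theorem}
\begin{proof}
List the group sizes as $n_1\ge n_2\ge\cdots$, followed by zeros. Among the jobs served by the first $j$ groups, the $k$th arrives at least one time unit after the $(k-j)$th. By induction on $k$, it arrives no earlier than the $k$th job accepted by an M/D/$j$/$j$ system with unit service times and the same arrivals. So a fraction at least $P_j$ of all jobs is not served by these groups.

Put $f_0=0$ and $f_j=\min\{\theta'/n_j,d\}$. This sequence is nondecreasing, and \eqref{eq:low} gives
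\begin{equation}\label{eq:abel}
\E[T_{\rm sys}]-\Delta\ge\sum_{j\ge0}P_j(f_{j+1}-f_j)=\sum_{j\ge1}p_jf_j .
\end{equation}
Fix $k$. If $f_j=d$ for some $j\le k$, the right side is bounded away from zero. Otherwise, by the Cauchy--Schwarz inequality, it is at least $\theta'(\sum_{j\le k}\sqrt{p_j})^2/N$. This proves the lower bound.

For the upper bound, let each job occupy, for one time unit, the lowest free slot among slots $1,2,\dots$. Slot $j$ receives a fraction $p_j$ of the jobs. Give it the share $a\sqrt{p_j}/\sum_k\sqrt{p_k}$. This window rule has cost $C_{\rm fix}(a)$. The sum over slots may be exchanged with the time limit, since an arrival takes slot $j$ with probability at most $a^{j-1}/(j-1)!$, while $p_j\sim e^{-a}a^{j-1}/(j-1)!$. Now apply the construction in Theorem~\ref{th:ad} with one fixed group for each slot.

It remains to let $a\to\infty$. The utilization of slot $j$ is $\rho_j=ap_j\in[0,1]$, and $\sum_j\rho_j=a$. Thus
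\[
C_{\rm fix}(a)=\frac1a\Big(a+\sum_j(\sqrt{\rho_j}-\rho_j)\Big)^2 .
\]
We have $\sqrt a\,P_{\lfloor a+z\sqrt a\rfloor}\to H(z)$ for each real $z$ \cite{Jag}, and $P_j$ is convex in $j$ \cite{Mes}. Hence $\rho_{\lfloor a+z\sqrt a\rfloor}\to-H'(z)\in(0,1)$. Bounded convergence handles the terms with $z$ in a compact interval.

For the left tail, let $k=\lfloor a+z\sqrt a\rfloor$. Then
\[
\sum_{j\le k}(\sqrt{\rho_j}-\rho_j)\le\sum_{j\le k}(1-\rho_j)=k-a+aP_k=\sqrt a\,(z+H(z)+o(1)),
\]
and $z+H(z)\to0$ as $z\to-\infty$. For the right tail, Stirling's formula gives $P_k=O(a^{-1/2}e^{-z})$ uniformly in $z\ge1$ and $a\ge1$. By the Cauchy--Schwarz inequality, the next $\lceil\sqrt a\rceil$ values of $\sqrt{\rho_j}$ after $k$ sum to at most $(\lceil\sqrt a\rceil aP_k)^{1/2}=O(\sqrt a\,e^{-z/2})$. This is summable over integers $z$. Therefore $\gamma$ is finite and $\sum_j(\sqrt{\rho_j}-\rho_j)\sim\gamma\sqrt a/2$.
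\end{proof}

\subsection{Equal Groups}
The bound \eqref{eq:abel} also tells us how $m$ and $c$ should grow in the design of \cite{PS}.

\begin{theorem}\label{th:eq}
For every fixed $a>0$, as $N\to\infty$, the optimal number of equal groups is asymptotic to $c_N=\log N/\log\log N$, and $D_{\rm eq}(N)\sim\theta c_N/N$.
\end{theorem}
\begin{proof}
With $c=\lceil(1+\varepsilon)c_N\rceil$ groups, the blocking probability is at most $(a\E X)^c/c!=N^{-1-\varepsilon+o(1)}$. The excess time is then $(1+\varepsilon+o(1))\theta c_N/N$.

For any $c$, \eqref{eq:abel} bounds the excess time below by both $dP_c$ and $\min\{\theta'c/N,d\}$. If $c\le(1-\varepsilon)c_N$, then $P_c\ge e^{-a}a^c/c!\ge N^{-1+\varepsilon-o(1)}$, so $c$ is not optimal. The second lower bound now gives both claims.
\end{proof}

Equal groups are wasteful because a group that is almost never used gets as many workers as the busiest one.

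\section{Adaptive Replication Under Heavy Load}\label{sec:a}
Define
\begin{equation}\label{eq:kappa}
\kappa=\min_{y>0}\Big(y+\frac{\pi^2}{3y^2}\Big)=\Big(\frac{3\pi}2\Big)^{2/3}\approx2.81 .
\end{equation}
The minimum is attained at $y_*=2\kappa/3=(2\pi^2/3)^{1/3}$.

\begin{theorem}\label{th:main}
As $a\to\infty$,
\[
C(a)=a+\kappa a^{1/3}+o(a^{1/3}).
\]
Moreover, for any family of window rules whose costs have this expansion, the lower and upper limits of $T^{-1}\E\int_0^TY\,dt$ as $T\to\infty$ are both $(y_*+o(1))a^{1/3}$.
\end{theorem}

We first describe the idea. Cut the path $S(t)-at$ into pieces of unit length and draw them over a common time axis. Constraint \eqref{eq:Y} says that each piece lies below the previous one, and $Y$ is the gap between them. After rescaling, the pieces behave like controlled Brownian motions. Keeping many of them apart at mean spacing $y$ costs $\pi^2/(3y^2)$ per piece and unit time, while the spacing itself costs $y$. The next three subsections give the proof.

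We use one standard spectral fact. On the simplex $\{0<z_1<\dots<z_k<L\}$, the smallest Dirichlet eigenvalue of $-\sum_i\partial_i^2$ is
\begin{equation}\label{eq:eig}
\pi^2(1^2+\dots+k^2)/L^2 .
\end{equation}
Indeed, $\det[\sin(\pi iz_j/L)]_{i,j\le k}$ is an eigenfunction with this eigenvalue, and it has no zero inside the simplex.

\subsection{Control Within One Cell}
Put $\ell=a^{1/3}$ and rescale time by $s=\ell t$. A window now has length $\ell$, and jobs arrive at rate $\ell^2$. A \emph{cell} consists of $n$ intervals of rescaled length $\tau$, each starting $\ell$ after the previous one. Here $n$ is fixed, and $\tau$ is fixed or converges to a positive limit as $a\to\infty$.

Given a bounded predictable process $b$, the path of the $j$th interval is
\[
\xi_j(s)=\frac1\ell\sum x_i-\ell s+\int b,\qquad0\le s\le\tau,
\]
where the sum and the integral run over the first $s$ units of that interval. The \emph{grid} consists of the times $s_k=k\tau/K$, $1\le k\le K$, with $K=\lceil\log^3a\rceil$. Let $W=(W_1,\dots,W_n)$ be independent standard Brownian motions. For a function $F$ of the grid values of $n$ paths, put
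\[
v(F)=-2\log\E\,e^{-F(W)/2}.
\]

\begin{lemma}\label{le:cell}
Let $F\ge0$ have Lipschitz constant $\Lambda=O(\log^2a)$ in the maximum norm, and let $v(F)=O(1)$. The following hold as $a\to\infty$, uniformly over cells.
\begin{enumerate}
\item If $b=0$, then, uniformly over window rules,
\[
\E\Big[F(\xi)+\sum_{\rm cell}q(x_i)\Big]\ge v(F)-o(1).
\]
\item If $|b|\le b_0$ for a constant $b_0$, there are nonanticipating shares in $[1/2,2]$, not required to satisfy \eqref{eq:Y}, such that
\[
\E\sum_{\rm cell}q(x_i)\le\big(\sqrt{v(F)}+b_0\sqrt{n\tau}\big)^2+o(1),\qquad \E\,e^{F(\xi)/2}=O(1).
\]
For each fixed $\eta>0$, the probability that some $\xi_j$ moves by more than $\eta$ within a grid step is $O(e^{-\log^2a})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Convolve $F$ in each coordinate with a smooth probability density of width $\log^{-3}a$. This changes $F$ and $v(F)$ by $o(1)$, uniformly, and preserves the Lipschitz bound. We may therefore assume that $F$ is smooth and that its derivatives of orders one to three are bounded by a power of $\log a$.

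At time $s$ of the $j$th interval, define
\[
V(s,z)=-2\log\E\big[e^{-F(W)/2}\,\big|\,W_j(s)=z,\ \text{all earlier grid values of $W$ equal those of }\xi\big].
\]
Here the earlier values are those of paths $1,\dots,j-1$ and those of path $j$ before time $s$. Changing $z$ shifts the remaining grid values of $W_j$. Hence, with primes denoting derivatives in $z$, we have $|V'|\le\Lambda$, and $V''$ and $V'''$ are bounded by a power of $\log a$. Within a grid step $e^{-V/2}$ solves the backward heat equation, so
\begin{equation}\label{eq:hjb}
\partial_sV+\tfrac12V''=\tfrac14(V')^2 .
\end{equation}
The process $V(s,\xi_j(s))$ starts at $v(F)$ and ends at $F(\xi)$. Almost surely it has no jump at a grid time, and its value at the end of an interval equals its value at the start of the next one.

Let $x$ be the share that a job arriving at the current time would get. This is a predictable process. The drift of $\xi_j$ is $u=\ell(x-1)+b$, and the drift of $V$ is
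\[
\cL V=\partial_sV+(b-\ell)V'+\ell^2\big[V(s,z+x/\ell)-V(s,z)\big].
\]
Uniformly for $|u|\le\ell^{1/4}$, Taylor's formula and \eqref{eq:hjb} give
\begin{equation}\label{eq:taylor}
\cL V=\tfrac14(V')^2+uV'+o(1),\qquad \ell^2q(x)=(u-b)^2+o(1).
\end{equation}

\emph{Part 1.} If $|u|\le\ell^{1/4}$, then $\cL V+\ell^2q(x)=(u+V'/2)^2+o(1)$. If $|u|>\ell^{1/4}$, comparison with $x=1$ gives $\cL V\ge-\Lambda|u|-o(1)$, whereas for large $a$
\[
\ell^2q(x)=\frac{u^2}{1+u/\ell}\ge\tfrac12\ell^{1/4}|u|\ge\Lambda|u| .
\]
So $\cL V+\ell^2q(x)\ge-o(1)$ for all $x>0$. Integrate over the cell and take expectations. Dynkin's formula applies because $V$ is Lipschitz and shares are at most $a$.

\emph{Part 2.} Choose $x$ so that $u=-V'/2$. Then $x=1+O(\ell^{-1}\log^2a)$, and \eqref{eq:taylor} gives $\cL V=-u^2+o(1)$. Since $F\ge0$, we obtain $\E\int u^2\le v(F)+o(1)$. The cost bound follows from \eqref{eq:taylor} and Minkowski's inequality.

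By Taylor's formula again, the drift of $e^{V/2}$ is
\[
e^{V/2}\big(\tfrac12\cL V+\tfrac18(V')^2+o(1)\big)=o(1)\,e^{V/2}.
\]
Therefore $\E\,e^{F(\xi)/2}\le e^{v(F)/2+o(1)}$.

Finally, the drift moves $\xi_j$ by at most $\Lambda\tau/K=o(1)$ in one grid step. The martingale part has jumps at most $2/\ell$ and predictable variation at most $4\tau/K$ per step. Bernstein's maximal inequality for martingales bounds the probability that it moves by $\eta/4$ from the start of a step by $2e^{-\Omega(\log^3a)}$. A union bound over the $nK$ steps completes the proof.
\end{proof}

\subsection{A Lower Bound for All Rules}
We put a weight $w$ on the unused budget, which will also give the second claim of Theorem~\ref{th:main}.

\begin{lemma}\label{le:lower}
For each fixed $w>0$, uniformly over window rules as $a\to\infty$,
\[
\liminf_{T\to\infty}\frac1T\,\E\Big[w\int_0^TY\,dt+\sum_{t_i\le T}q(x_i)\Big]\ge\big(\kappa w^{2/3}-o(1)\big)\ell .
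\]
\end{lemma}
\begin{proof}
Fix $n\ge3$ and $\tau>2$, and take $b=0$. For paths $z_1,\dots,z_n$, write $g_j=z_j-z_{j+1}$ and define
\[
F(z)=\frac{w\tau}K\sum_{j=1}^{n-1}\sum_{k=1}^K\Big(g_j(s_k)-\min_{k'}g_j(s_{k'})\Big).
\]
Its Lipschitz constant is at most $4wn\tau$. By bounded convergence, as $a\to\infty$,
\[
v(F)\to v_\infty:=-2\log\E\,e^{-F_\infty(W)/2},\qquad F_\infty=w\sum_{j=1}^{n-1}\int_0^\tau\Big(g_j-\min_{[0,\tau]}g_j\Big)ds .
\]

On interval $j+1$ of a cell, $Y/\ell$ equals its initial value plus $\xi_j-\xi_{j+1}$. Since $Y\ge0$, it follows that
\[
F(\xi)\le\frac{w\tau}{K\ell}\sum_{\text{grid times of the cell}}Y .
\]
The grid spacing in original time is $\tau/(K\ell)$, so the right side is a Riemann sum for $w\int Y\,dt$.

Every $n$ consecutive unit periods contain $\lfloor\ell/\tau\rfloor$ disjoint cells. Apply Part 1 of Lemma~\ref{le:cell} to all these cells, and average over a common shift of the cells by up to one grid step. The averaged Riemann sums are integrals of $wY$ over disjoint sets. Hence the lower limit in the statement is at least
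\begin{equation}\label{eq:cells}
\frac{\ell}{n\tau}\big(v_\infty-o(1)\big).
\end{equation}

It remains to bound $v_\infty$. Take $g_j=W_j-W_{j+1}$. For $r\in(0,\infty)^{n-1}$, let $L(r)=\sum_jr_j$ and
\[
Q_sf(r)=\E\Big[f(r+g(s))\,e^{-\frac w2\int_0^sL(r+g)};\ r_j+g_j>0\text{ on }[0,s]\text{ for all }j\Big].
\]
By the Feynman--Kac formula, $Q_s$ is a self-adjoint semigroup on $L^2((0,\infty)^{n-1})$. Its quadratic form is the closure, from smooth compactly supported functions, of
\[
\frac12\int\Big(\sum_{i=1}^n(D_i\psi)^2+wL\psi^2\Big)dr,\qquad D_i=\partial_i-\partial_{i-1},\quad\partial_0=\partial_n=0 .
\]
Regard $r$ as the gaps between $n$ ordered points. Then $D_i$ moves the $i$th point and keeps the others fixed. Drop the terms $i=1$ and $i=n$. For fixed $L$, the other $n-2$ points range over a simplex, on whose boundary $\psi$ vanishes. By \eqref{eq:eig} and \eqref{eq:kappa}, the form is at least
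\[
\frac12\int\Big(\frac{\pi^2(n-2)^3}{3L^2}+wL\Big)\psi^2\,dr\ \ge\ \frac12(n-2)\kappa w^{2/3}\|\psi\|_2^2 .
\]
Also $Q_11(r)=O(e^{-wL(r)/2})$, so $Q_11$ is square integrable. Consequently,
\[
\int Q_\tau1\,dr=\langle Q_11,Q_{\tau-2}Q_11\rangle=O\big(e^{-(n-2)\kappa w^{2/3}\tau/2}\big),
\]
with a constant that depends only on $n$ and $w$.

For a given Brownian path, consider those $r$ for which $0<r_j+\min g_j<1/\tau$ for all $j$. They form a cube of volume $\tau^{-(n-1)}$ in $(0,\infty)^{n-1}$. For each of them the gaps stay positive, and $w\int_0^\tau L(r+g)\le F_\infty+wn$. By Fubini's theorem,
\[
\int Q_\tau1\,dr\ge\tau^{-(n-1)}e^{-wn/2}e^{-v_\infty/2}.
\]
Thus $v_\infty\ge(n-2)\kappa w^{2/3}\tau-O(\log\tau)$. Insert this in \eqref{eq:cells}, and let $\tau\to\infty$ and then $n\to\infty$.
\end{proof}

\subsection{A Rule That Attains the Bound}
We now steer the $n$ paths of each cell so that they stay ordered in a strip and end near their starting points.

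\begin{lemma}\label{le:upper}
As $a\to\infty$, $C(a)\le a+(\kappa+o(1))\ell$.
\end{lemma}
\begin{proof}
Fix $n$, $y>0$, $\eta\in(0,y/2)$ and a large $\tau$. Change $\tau$ by $o(1)$ so that $\ell/\tau$ is an integer. Cut each unit period into $\ell/\tau$ intervals, and divide the periods into consecutive blocks of $n$. The intervals that have the same position in the periods of one block form a cell.

\emph{Step 1: The penalty.} Consider the conditions
\begin{equation}\label{eq:strip}
z_1(s)\le\frac y2,\qquad z_{j+1}(s)-z_j(s)\le y\ \ (j<n),\qquad z_n(s)\ge-\frac y2,\qquad|z_j(\tau)|\le\eta\ \ (j\le n).
\end{equation}
Let $F$ be $\log^2a$ times the largest amount by which one of them is violated on the grid, with $F=0$ if all hold. Its Lipschitz constant is at most $2\log^2a$.

The first three conditions say that the points $z_j(s)-(j-\frac12)y$ are ordered in $[-ny,0]$. By \eqref{eq:eig} and the eigenfunction expansion of the Dirichlet heat kernel, the probability that $W$ satisfies \eqref{eq:strip} on all of $[0,\tau]$ is, as $\tau\to\infty$, asymptotic to a positive constant times $\exp(-\tau\pi^2\sum_{j\le n}j^2/(2n^2y^2))$. Hence
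\begin{equation}\label{eq:v}
v(F)\le\frac{\tau\pi^2}{n^2y^2}\sum_{j=1}^nj^2+C_0,
\end{equation}
where $C_0$ depends only on $n$, $y$ and $\eta$.

\emph{Step 2: Nominal shares.} Put $h=y+9\eta$. For an interval $I$, consider the final value of the path $\xi$ on the interval that ends where $I$ begins. Let $\varepsilon_I$ be this value if its modulus is at most $2\eta$. Otherwise, and for the very first interval, let $\varepsilon_I=0$. On $I$, set
\[
b=h/\ell+\varepsilon_I/\tau .
\]
This process is predictable, and $|b|\le3\eta/\tau$ for large $a$. In every cell, compute the shares from Part 2 of Lemma~\ref{le:cell}. We call them \emph{nominal}. In the rest of the proof, $S$, $Y$ and $\xi$ refer to the nominal shares.

Call a cell \emph{good} if $F(\xi)\le\eta\log^2a$ and no path moves by more than $\eta$ within a grid step. For an integer $k\ge1$, let $G_k$ be the event that all $O(\ell)$ cells meeting the original-time interval $[k-1,k+1]$ are good. By Lemma~\ref{le:cell} and Markov's inequality, $\mathbb P(G_k^c)$ decays faster than any power of $a$, uniformly in $k$.

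\emph{Step 3: The budget on $G_k$.} Define $Z(t)=(S(t)-(a-h\ell)t)/\ell$. For $t\ge1$,
\[
Y(t)=\ell\,\big(h-Z(t)+Z(t-1)\big).
\]
Over the first $s$ rescaled units of an interval $I$ with path $\xi_I$, the increment of $Z$ is $\xi_I(s)-\varepsilon_Is/\tau$. In a good cell $|\xi_I(\tau)|\le2\eta$, so $\xi_I(\tau)$ is the correction $\varepsilon$ of the next interval. Thus on $G_k$, with a single constant throughout $[k-1,k+1]$,
\begin{equation}\label{eq:Z}
Z=\text{const}+\xi_I(s)+\varepsilon_I(1-s/\tau).
\end{equation}
Let $I'$ be the interval one period after $I$, and suppose that both lie in good cells. Then $\xi_{I'}(s)-\xi_I(s)\le y+4\eta$ for all $s$. This follows from the second condition of \eqref{eq:strip} if they lie in the same cell, and from the first and third conditions otherwise.

By \eqref{eq:Z}, on $G_k$ we have $Z(t)-Z(t-1)\le y+8\eta$ for $t\in[k,k+1]$, and $|Z(k+1)-Z(k)|\le4\eta$. For large $a$, therefore,
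\begin{equation}\label{eq:good}
Y\ge\eta\ell\ge1\ \text{ on }[k,k+1],\qquad S(k+1)-S(k)\ge a-(y+13\eta)\ell .
\end{equation}

\emph{Step 4: A feasible rule.} Give job $i$ its nominal share if $Y(t_i)\ge1$, and give it $1/(J_i(J_i+1))$ otherwise. In any window, the shares of the first kind total at most $a-1$, as we see by considering the last of them. By \eqref{eq:J}, the others total at most $1$. So this is a window rule.

By \eqref{eq:good}, shares of the second kind occur in $[k,k+1]$ only on $G_k^c$. If $A$ is the number of arrivals in $[k-1,k+1]$, their expected cost is at most
\[
\E\big[A^2(A+1);G_k^c\big]=O(a^3)\,\mathbb P(G_k^c)^{1/2}=o(1).
\]
For the nominal shares, we use $1/x=2-x+q(x)$ and the second part of \eqref{eq:good}. There are $\ell/(n\tau)$ cells per unit time, so Lemma~\ref{le:cell} and \eqref{eq:v} give
\[
\limsup_{a\to\infty}\frac{C(a)-a}\ell\le y+13\eta+\Bigg(\sqrt{\frac{\pi^2}{n^3y^2}\sum_{j=1}^nj^2+\frac{C_0}{n\tau}}+\frac{3\eta}\tau\Bigg)^2 .
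\]
Let $\tau\to\infty$, then $\eta\downarrow0$ and $n\to\infty$. The right side tends to $y+\pi^2/(3y^2)$, which equals $\kappa$ at $y=y_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The expansion follows from \eqref{eq:id}, Lemma~\ref{le:lower} with $w=1$, and Lemma~\ref{le:upper}. For rules whose costs have this expansion, let $\bar Y_T=T^{-1}\E\int_0^TY\,dt$. Subtracting \eqref{eq:id} from the bound of Lemma~\ref{le:lower} gives, for each fixed $w>0$,
\[
\liminf_{T\to\infty}\,(w-1)\bar Y_T\ge\big(\kappa(w^{2/3}-1)-o(1)\big)\ell .
\]
Divide by $(w-1)\ell$ and let $a\to\infty$. Letting $w\downarrow1$ bounds the lower limit of $\bar Y_T/\ell$ below by $2\kappa/3=y_*$. Letting $w\uparrow1$ bounds its upper limit above by the same number.
\end{proof}

In the window problem, the best fixed shares thus cost more than the ideal value $a$ by a relative amount of order $a^{-1/2}$. Adaptation reduces this amount to $(\kappa+o(1))a^{-2/3}$. Two thirds of what remains is due to unused budget, and one third is due to unequal shares.

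\section{Conclusion and Future Directions}\label{sec:end}
We determined how quickly an edge system with a fixed arrival rate can approach its latency floor under assumption \eqref{eq:ass}. Equal groups miss the optimal order in $N$. Unequal groups attain it, and at high load adaptive replication improves the coefficient, whose second-order term we found exactly. Three questions remain open.

\subsubsection{Distribution of the Idle Workers}
Theorem~\ref{th:main} gives only the mean of the unused budget. Since this budget is the gap between neighboring non-colliding paths, we conjecture that under optimal rules $Y/(y_*a^{1/3})$ converges to the bulk spacing law of the Gaussian unitary ensemble.

\subsubsection{Simpler Controllers}
Our rule remembers the allocations of several past windows. We do not know the best cost of a controller that sees only the current number of idle workers.

\subsubsection{Joint Growth of Load and System Size}
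We let $N$ grow before $a$. If they grow together, the randomness of the release times may affect the constant $\kappa$. It would be useful to know at which scale this happens.

\begin{thebibliography}{99}
\bibitem{PS} P. Peng and E. Soljanin, ``Redundancy management for fast service (rates) in edge computing systems,'' \emph{IEEE/ACM Trans. Netw.}; arXiv:2303.00486.
\bibitem{JSW} G. Joshi, E. Soljanin, and G. Wornell, ``Efficient redundancy techniques for latency reduction in cloud systems,'' \emph{ACM Trans. Model. Perform. Eval. Comput. Syst.}, vol. 2, 2017.
\bibitem{Zub} M. Zubeldia, ``Delay-optimal policies in partial fork-join systems with redundancy and random slowdowns,'' arXiv:1910.09602.
\bibitem{GMMG} S. Ghanbarian, A. Mukhopadhyay, R. R. Mazumdar, and F. M. Guillemin, ``On optimal server allocation for moldable jobs with concave speed-up,'' in \emph{Proc. ACM MobiHoc}, 2024.
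\bibitem{HSY} R. Hassin, Y. Y. Shaki, and U. Yovel, ``Optimal service-capacity allocation in a loss system,'' \emph{Naval Res. Logist.}, vol. 62, 2015.
\bibitem{HR} R. Hassin and L. Ravner, ``Delay-minimizing capacity allocation in an infinite server-queueing system,'' \emph{Stochastic Systems}, vol. 9, pp. 27--46, 2019.
\bibitem{KR} J. Kim and R. S. Randhawa, ``The value of dynamic pricing in large queueing systems,'' \emph{Oper. Res.}, vol. 66, 2018.
\bibitem{BMZ} S. R. Balseiro, W. Ma, and W. Zhang, ``Dynamic pricing for reusable resources: The power of two prices,'' arXiv preprint, 2023.
\bibitem{Shepp} L. A. Shepp, ``First passage time for a particular Gaussian process,'' \emph{Ann. Math. Statist.}, vol. 42, pp. 946--951, 1971.
\bibitem{Fleming} W. H. Fleming, ``Exit probabilities and optimal stochastic control,'' \emph{Appl. Math. Optim.}, vol. 4, pp. 329--346, 1978.
\bibitem{BD} M. Bou\'e and P. Dupuis, ``A variational representation for certain functionals of Brownian motion,'' \emph{Ann. Probab.}, vol. 26, pp. 1641--1659, 1998.
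\bibitem{Fisher} M. E. Fisher, ``Walks, walls, wetting, and melting,'' \emph{J. Stat. Phys.}, vol. 34, pp. 667--729, 1984.
\bibitem{Jag} D. L. Jagerman, ``Some properties of the Erlang loss function,'' \emph{Bell Syst. Tech. J.}, vol. 53, pp. 525--551, 1974.
\bibitem{Mes} E. J. Messerli, ``Proof of a convexity property of the Erlang B formula,'' \emph{Bell Syst. Tech. J.}, vol. 51, pp. 951--953, 1972.
\end{thebibliography}
\end{document}
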